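# The Minimax Price of Dropping Stratified Interference in Designs with Spillover and Carryover Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu, Ma and Liu (2025) derived a minimax design for direct and spillover effects under carryover, assuming that units affect one another only through the treated probability. We ask how much this stratified interference assumption is worth. Keeping their designs and Horvitz–Thompson estimators, we allow each outcome to depend arbitrarily on all assignments in its carryover window. For spillover effects, the worst-case risk is unchanged for every design and sample size. For the combined risk in large experiments, we obtain a closed-form worst case and an exact threshold on the weight of the direct effects. The minimax risk is unchanged up to this threshold, which lies between $24/49$ and $1/2$, and is strictly larger above it. Whenever carryover is present, the increase is at most a factor of $6/5$, and this constant is attained. Dependence on the realized treated proportion is already as unfavorable as arbitrary interference. It can reduce the coverage of the existing 95% confidence interval to 89%, whereas a block variance estimator remains conservative.

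*Keywords:* arbitrary interference; carryover effects; minimax optimal design; spillover effects; stratified interference.

## 1 Introduction

When an experiment is run repeatedly on an interacting population, a unit's outcome may respond to the treatments of other units and to treatments given earlier. The usual remedy is an exposure mapping, which compresses the assignments into a few summaries assumed to determine the outcome (Aronow and Samii, 2017). In two-stage experiments, the standard choice is stratified interference, under which other units matter only through the proportion treated (Hudgens and Halloran, 2008).

For temporal dependence, Bojinov, Simchi-Levi and Zhao (2023) found the randomization times that minimize the worst-case risk of a switchback experiment on one unit. Hu (2026) lowered that risk by using random durations. Yu, Ma and Liu (2025) brought the minimax approach to populations of many units. At each decision point, their design draws a treated probability and then draws individual treatments. Their analysis assumes that other units matter only through the *nominal* treated probability. They suggest that using the realized proportion makes little difference in large populations, and they mention weakening the assumption as future work.

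Several results address other aspects of this issue. Sävje (2024) gives variance bounds and consistency under misspecified exposure mappings. He and Tchetgen Tchetgen (2026) develop inference that does not specify an exposure mapping. Kandiros, Harshaw and Sävje (2026) and Karwa and Airoldi (2026) study minimax rates under a given interference model. In the present problem, however, the risk has the same rate with and without stratified interference. The value of the assumption is therefore a question about exact constants, and to our knowledge it has not been posed.

We answer it for the designs and estimators of Yu et al. (2025). Let $\psi$ be the weight that the objective gives to direct effects. At $\psi=0$ the assumption has no minimax value, even in finite samples. In large experiments with carryover, it has no value if and only if $\psi$ is at most an explicit threshold, which is equal or close to $1/2$. Above the threshold, dropping it costs at most 20%, and this bound is sharp. Our main tool is a closed-form worst-case risk, valid for all $\psi$.

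Without stratified interference, the covariances of the estimator cannot in general be maximized one at a time. The worst case becomes an extremal problem for functions of two consecutive independent draws. Katz (1971) and de Valk (1988) studied the related problem of the largest correlation between adjacent terms of a stationary binary sequence of this kind. Our problem has free means, several coupled sequences and no stationarity, and its solution alternates between intervals.

We also show that the worst case is reached, in large populations, by outcomes that depend on other units only through the realized proportion. Such outcomes invalidate the existing variance estimator for direct effects.

Section 2 sets out the framework. Section 3 gives the worst-case and minimax risks, and Section 4 treats inference. Section 5 evaluates the formulas, and Section 6 concludes. All proofs are in the Supplementary Material.

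## 2 Framework and notation

### 2.1 Notation and assumptions

There are $N$ units and $T$ periods. Let $Z_{i,t}\in\{0,1\}$ be the treatment of unit $i$ at time $t$, and let $\bar Z_t=N^{-1}\sum_iZ_{i,t}$. The treated probability at time $t$ is $Q_t\in\{q_1,q_2\}$, where $q_1\ne q_2$ are fixed in $(0,1)$. Put $q_{a,1}=q_a$ and $q_{a,0}=1-q_a$. The carryover order $p$ is known and fixed, and $n=T-p$. Sums over times run from $p+1$ to $T$.

**Assumption 1 (Finite carryover).** The outcome $Y_{i,t}$ is a fixed function of $\mathbf Q_{(t-p):t}$ and $\mathbf Z_{1:N,(t-p):t}$.

**Assumption 2 (Bounded outcomes).** All potential outcomes lie in $[-B,B]$.

We compare three classes of potential outcomes. In each, the functions may vary with $i$ and $t$.

- $\mathcal Y_{\rm arb}$ contains all outcomes satisfying Assumptions 1–2.
- $\mathcal Y_{\rm nom}$ is the subclass in which $Y_{i,t}$ depends only on $\mathbf Q_{(t-p):t}$ and $\mathbf Z_{i,(t-p):t}$. This is the model of Yu et al. (2025).
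- $\mathcal Y_{\rm real}$ is the subclass in which $Y_{i,t}$ depends only on $\bar Z_{t-p},\ldots,\bar Z_t$ and $\mathbf Z_{i,(t-p):t}$.

### 2.2 Causal effects

Let $I_{i,t}(q,z)$ indicate that $Q_s=q$ and $Z_{i,s}=z$ for all $s\in[t-p,t]$. Define
$$\bar Y(q,z)=\frac1{Nn}\sum_{i,t}E\{Y_{i,t}\mid I_{i,t}(q,z)=1\},$$
where the expectation is over the mechanism of Section 2.3.

**Direct effect:** $\tau^d(q)=\bar Y(q,1)-\bar Y(q,0)$.

**Spillover effect:** $\tau^s(z)=\bar Y(q_1,z)-\bar Y(q_2,z)$.

**Remark.** On $\mathcal Y_{\rm nom}$ these are the effects of Yu et al. (2025). In general they average over the assignments of the other units, as in Hudgens and Halloran (2008) and Sävje (2024). They may then depend on the design.

### 2.3 Assignment mechanism

A design is a set of decision points $\mathbb T=\{1=t_0<\cdots<t_L\le T\}$. With $t_{L+1}=T+1$, interval $l$ is $[t_l,t_{l+1}-1]$ and has length $b_l$. Independently across intervals, $Q_{t_l}$ equals $q_a$ with probability $r_a\in(0,1)$, and the units then receive independent Bernoulli$(Q_{t_l})$ treatments. These values are held throughout the interval. Except in Theorem 1(1), we follow Yu et al. (2025) in taking $r_1=r_2=1/2$.

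Let $F_t$ be the set of indices of the intervals that meet $[t-p,t]$, and let $J_{st}=|F_s\cap F_t|$. Write $s\sim t$ if $J_{st}\ge1$. Sums over $s\sim t$ are over ordered pairs and include $s=t$.

A sequence of designs has *spacing $b$* if $b_1=\cdots=b_{L-1}=b$, while $b_0$ and $b_L$ stay bounded as $T\to\infty$.

## 3 Minimax optimal design

### 3.1 Causal effect estimators

Put
$$G_t^{a,z}=\frac1N\sum_{i=1}^N\frac{Y_{i,t}I_{i,t}(q_a,z)}{(r_aq_{a,z})^{|F_t|}}.$$
The Horvitz–Thompson estimators are
$$\hat\tau^d(q_a)=\frac1n\sum_t(G_t^{a,1}-G_t^{a,0}),\qquad \hat\tau^s(z)=\frac1n\sum_t(G_t^{1,z}-G_t^{2,z}).$$
They are unbiased on $\mathcal Y_{\rm arb}$. For $\psi\in[0,1]$, the combined risk is
$$\mathcal L=\psi\sum_{a=1}^2\operatorname{var}\{\hat\tau^d(q_a)\}+(1-\psi)\sum_{z=0}^1\operatorname{var}\{\hat\tau^s(z)\}.$$
Its maxima over the three classes are denoted by $\mathcal R_{\rm arb}(\mathbb T)$, $\mathcal R_{\rm nom}(\mathbb T)$ and $\mathcal R_{\rm real}(\mathbb T)$.

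### 3.2 Worst-case risk

**Theorem 1 (Finite-sample comparison).** *Fix any $N$, $T$, $p\ge0$ and $\mathbb T$.*

*(1) For any $r_1,r_2$, the maximum of $\operatorname{var}\{\hat\tau^s(z)\}$ is the same over all three classes, namely*
$$\frac{B^2}{n^2}\sum_{s\sim t}\sum_{a=1}^2r_a^{-J_{st}}\left(1+\frac{q_{a,z}^{-J_{st}}-1}{N}\right).$$

*(2) If $r_1=r_2=1/2$, then $\mathcal R_{\rm arb}(\mathbb T)\le(1+\psi)\mathcal R_{\rm nom}(\mathbb T)$.*

By Theorem 1, a design that is minimax for spillover effects under stratified interference is also minimax without it, with the same risk.

To treat direct effects sharply, we let $N$ grow. Let $U_0,\ldots,U_L$ be independent uniform variables on $(0,1)$, independent of the treated probabilities. A *response* is a family $f=(f_t^a)$ in which each $f_t^a$ is a measurable function of $(U_l)_{l\in F_t}$ with values in $[-1,1]$. Define
$$W_t^a=\prod_{l\in F_t}2\cdot\mathbf 1\{Q_{t_l}=q_a\},\qquad S_a=\sum_tW_t^af_t^a,$$
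$$V(f)=\tfrac14\{\operatorname{var}(S_1-S_2)+\psi\operatorname{var}(S_1+S_2)\},\qquad V^*(\mathbb T)=\sup_fV(f).$$
The response $f\equiv1$ has value
$$V_0(\mathbb T)=\sum_{s\sim t}\{(1+\psi)2^{J_{st}-1}-\psi\}.$$

**Theorem 2 (Realized proportions are least favorable).** *For every design, as $N\to\infty$,*
$$n^2\mathcal R_{\rm nom}\to8B^2V_0,\qquad n^2\mathcal R_{\rm real}\to8B^2V^*,\qquad n^2\mathcal R_{\rm arb}\to8B^2V^*.$$
*Moreover, there is a constant $C=C(p,q_1,q_2)$ such that, for all $N$, $T$ and $\mathbb T$,*
$$\mathcal R_{\rm arb}/\mathcal R_{\rm nom}\le(1+CN^{-1/2})\,V^*/V_0.$$

Thus the whole cost of arbitrary interference is incurred in passing from nominal to realized proportions. Also, upper bounds on $V^*/V_0$ apply however $N$ and $T$ grow together. The next theorem computes this ratio. Define
$$\Lambda_0(b)=(b+p)^2+\psi p^2,\qquad \psi_b=\frac{2pb}{(b+p)^2}.$$

**Theorem 3 (Exact worst-case risk).** *Let $b\ge p\ge1$. There is a number $\Lambda(b)$ such that designs with spacing $b$ satisfy*
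$$V_0=\Lambda_0(b)T/b+O(1),\qquad V^*=\Lambda(b)T/b+O(1).$$

*(1) If $b\le(\sqrt6-1)p$, then*
$$\Lambda(b)=\begin{cases}\Lambda_0(b),&\psi\le\psi_b,\\[4pt] \Lambda_0(b)+\dfrac{\{\psi(b+p)^2-2pb\}^2}{2\{\psi(b+p)^2-2p^2\}},&\psi>\psi_b.\end{cases}$$

*(2) If $b\le3p/2$, then $\Lambda(b)\le\frac65\Lambda_0(b)$ for every $\psi$.*

In part (1), a constant direct effect of $2B$ is least favorable up to the threshold. Beyond it, every second interval acts as a trigger. If that interval's realized proportion falls below a cutoff near its treated probability, the direct effect changes sign at all times whose window meets the interval.

### 3.3 Minimax risk

Let $b^*$ be the smallest positive integer with $b^*(b^*+1)\ge(1+\psi)p^2$. This is the spacing recommended by Yu et al. (2025, Corollary 1) in the limit $N\to\infty$, with ties resolved downward. The price of dropping stratified interference is
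$$\rho_T=\lim_{N\to\infty}\frac{\min_{\mathbb T}\mathcal R_{\rm arb}(\mathbb T)}{\min_{\mathbb T}\mathcal R_{\rm nom}(\mathbb T)}=\frac{\min_{\mathbb T}V^*(\mathbb T)}{\min_{\mathbb T}V_0(\mathbb T)}.$$
Both minima are over all sets of decision points. We call a sequence of designs *asymptotically minimax* if $V^*/\min_{\mathbb T}V^*\to1$.

**Theorem 4 (The price of dropping stratified interference).** *Let $p\ge1$ and $T\to\infty$.*

*(1) If $\psi\le\psi_{b^*}$, then $\rho_T\to1$, and spacing $b^*$ is asymptotically minimax. This case includes every $\psi\le24/49$.*

*(2) If $\psi>\psi_{b^*}$, then*
$$1<\liminf\rho_T\le\limsup\rho_T\le6/5,$$
*and spacing $b^*$ guarantees the upper bound. This case includes every $\psi>1/2$.*

*(3) If $p=1$, then spacing $1$ is asymptotically minimax for every $\psi$, and*
$$\rho_T\to\max\left\{1,\frac{3(1+\psi)}{4+\psi}\right\}.$$
*In particular, the constant $6/5$ cannot be lowered.*

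**Remark.** The threshold is created by carryover. If $p=0$, let $f_t^1=f_t^2$ be a fair sign determined by the current $U_l$. Then $V(f)=(1+\psi)V_0$, so Theorems 1 and 2 give $\rho_T=1+\psi$. For direct effects, the assumption is therefore worth a factor of $2$ without carryover, and at most $6/5$ with it.

## 4 Asymptotic properties and inference

### 4.1 The existing variance estimator

Unmodeled interference can make variance estimators anticonservative (Sävje, Aronow and Hudgens, 2021). Here, dependence on the realized proportion is enough. Let $\widehat{\operatorname{var}}^U$ be the estimator in Theorem S2 of Yu et al. (2025), and let $\Phi$ be the standard normal distribution function.

**Theorem 5 (Undercoverage).** *Let $p\ge1$, and use the design $\{1,2p+1,3p+1,\ldots,T-2p+1\}$ with $T$ a multiple of $p$. There are outcomes in $\mathcal Y_{\rm real}$ such that, as $N,T\to\infty$,*
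$$\widehat{\operatorname{var}}^U\{\hat\tau^d(q)\}\big/\operatorname{var}\{\hat\tau^d(q)\}\to2/3$$
*in probability. The coverage of the 95% Wald interval tends to $2\Phi(1.96\sqrt{2/3})-1\approx0.89$.*

### 4.2 Asymptotic normality

Let $\hat\tau$ be any of the four estimators, with target $\tau$. Write $\hat\tau=n^{-1}\sum_{l=0}^LD_l$, where $D_l$ collects the terms from interval $l$, and let $\bar D$ be the average of the $D_l$. For a fixed integer $k\ge1$, put
$$\widehat{\operatorname{var}}_k=\frac1{(k-\frac12)n^2}\sum_{j=0}^{L-k+1}\Big\{\sum_{l=j}^{j+k-1}(D_l-\bar D)\Big\}^2.$$

**Theorem 6 (Inference under arbitrary interference).** *Consider designs with spacing $b\ge p\ge1$ and outcomes in $\mathcal Y_{\rm arb}$. Let $T\to\infty$, with $N$ varying arbitrarily, and suppose that $\liminf T\operatorname{var}(\hat\tau)>0$. Then*
$$\frac{\hat\tau-\tau}{\sqrt{\operatorname{var}(\hat\tau)}}\xrightarrow{d}\mathcal N(0,1),\qquad \frac{\widehat{\operatorname{var}}_k}{\operatorname{var}(\hat\tau)}\ge1-o_P(1).$$

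Theorem 6 restores valid intervals by a standard device. The estimator is a rescaled version of that of Newey and West (1987); see Leung (2022) and Park and Wager (2026) for design-based versions.

## 5 Numerical illustration

Table 1 evaluates Theorem 3(1) at spacing $b^*$. No simulation is involved. With equal weights, the cost of arbitrary interference is below 0.04% in these examples. With direct effects alone, it is between 17% and 20%.

**Table 1.** The ratio $\Lambda(b^*)/\Lambda_0(b^*)$, with $b^*$ in parentheses.

| $p$ | $\psi=0.25$ | $\psi=0.5$ | $\psi=0.75$ | $\psi=1$ |
|---|---|---|---|---|
| 1 | 1 (1) | 1 (1) | 1.1053 (1) | 1.2000 (1) |
| 3 | 1 (3) | 1.0004 (4) | 1.0778 (4) | 1.1738 (4) |
| 5 | 1 (6) | 1.0001 (6) | 1.0765 (7) | 1.1724 (7) |

## 6 Conclusion

The worst-case guarantee of the design of Yu et al. (2025) owes little to stratified interference. In large experiments with carryover, the assumption can be removed at no cost up to an exact threshold, and at a cost of at most $6/5$ beyond it. The accompanying variance estimator does rely on the assumption.

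Our results concern Horvitz–Thompson estimators and fixed decision points. For $p\ge2$ and weights above the threshold, we bound the minimax risk but do not identify the minimizing design. The corresponding price for random-duration designs is also open.

---

# Supplementary Material

Sections A–D prove Theorems 1–4, and Section E proves Theorems 5 and 6. By scaling, we take $B=1$. Let $K$ be the number of ordered pairs with $s\sim t$, so that $K\le V_0\le V^*$. Let $M_t^{a,z}$ be the value of $G_t^{a,z}$ when all outcomes equal $1$. Then $|G_t^{a,z}|\le M_t^{a,z}$. We set $\operatorname{sign}(0)=1$.

## A Proof of Theorem 1

Terms at times $s\not\sim t$ are independent. Fix $s\sim t$, put $O=F_s\cap F_t$ and $J=|O|$, and let $\mathcal G$ be generated by the draws in the intervals $l\in O$. Terms at $s$ and $t$ are conditionally independent given $\mathcal G$. Their covariance is therefore the covariance of their conditional expectations.

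Both $M_s^{a,z}$ and $M_t^{a,z}$ have conditional expectation
$$M^{a,z}=\prod_{l\in O}\frac{\mathbf 1\{Q_{t_l}=q_a\}}{r_a}\cdot\frac1N\sum_i\prod_{l\in O}\frac{\mathbf 1\{Z_{i,t_l}=z\}}{q_{a,z}}.$$
This variable has mean $1$ and second moment $r_a^{-J}\{1+(q_{a,z}^{-J}-1)/N\}$. Also, $M^{1,z}M^{2,z}=0$.

(1) Let $X_t=G_t^{1,z}-G_t^{2,z}$. The conditional expectations of $X_s$ and $X_t$ are bounded in absolute value by $M^{1,z}+M^{2,z}$. By the Cauchy–Schwarz inequality,
$$\operatorname{cov}(X_s,X_t)\le E(M^{1,z})^2+E(M^{2,z})^2.$$
The outcomes $Y^\circ_{i,t}=2Z_{i,t}-1$ belong to all three classes. For them, both conditional expectations equal the centered variable $(2z-1)(M^{1,z}-M^{2,z})$, so equality holds. Summing over $s\sim t$ proves (1).

(2) Let $X_t=G_t^{a,1}-G_t^{a,0}$ and $e=E(M^{a,1}+M^{a,0})^2$. The same argument gives $\operatorname{cov}(X_s,X_t)\le e$, while $Y^\circ$ gives $e-4$. The variable $M^{a,1}+M^{a,0}$ has mean $2$ and vanishes outside an event of probability $2^{-J}$, so $e\ge2^{J+2}$. Together with (1), this gives
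$$n^2\mathcal R_{\rm arb}\le n^2\mathcal L(Y^\circ)+8\psi K,\qquad n^2\mathcal L(Y^\circ)\ge8V_0\ge8K.\tag{S1}$$
Hence $\mathcal R_{\rm arb}\le(1+\psi)\mathcal L(Y^\circ)\le(1+\psi)\mathcal R_{\rm nom}$. ∎

## B Proof of Theorem 2

For $s\sim t$ we have $EW_s^aW_t^a=2^{J_{st}}$ and $W_s^1W_t^2=0$. For a pair of random variables $x=(x^1,x^2)$, write $v(x)=(Ex^1-Ex^2)/2$. Expanding the variances gives
$$V(f)=\sum_{s\sim t}\Big[\frac12\sum_a\big\{(1+\psi)2^{J_{st}-1}E(f_s^af_t^a)-\psi Ef_s^a\,Ef_t^a\big\}-(1-\psi)v(f_s)v(f_t)\Big].\tag{S2}$$

*Upper bound.* Generate the treatments in interval $l$ as a function of $(Q_{t_l},U_l)$. On $\{W_t^a\ne0\}$, the ratio $G_t^{a,z}/W_t^a$ is a function of $(U_l)_{l\in F_t}$. Let $f_t^{a,z}$ be this function truncated to $[-1,1]$. Then
$$E(G_t^{a,z}-W_t^af_t^{a,z})^2\le E(M_t^{a,z}-W_t^a)^2=2^{|F_t|}\,\frac{q_{a,z}^{-|F_t|}-1}{N}.$$
Since $|F_t|\le p+1$, the right side is at most $C'/N$. The remainders are independent when $s\not\sim t$, so their sum over $t$ has variance at most $C'K/N$.

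Put $S_{a,z}=\sum_tW_t^af_t^{a,z}$. Using $\operatorname{var}(X-X')\le2\operatorname{var}X+2\operatorname{var}X'$ in the first sum, we obtain
$$\psi\sum_a\operatorname{var}(S_{a,1}-S_{a,0})+(1-\psi)\sum_z\operatorname{var}(S_{1,z}-S_{2,z})\le4\sum_zV(f^{\cdot,z}).\tag{S3}$$
Equality holds if $f^{a,0}=-f^{a,1}$. The triangle inequality for standard deviations now gives
$$n\sqrt{\mathcal R_{\rm arb}}\le\sqrt{8V^*}+C''\sqrt{K/N}.$$
With $K\le V^*$ and (S1), this proves the uniform inequality.

*The nominal class.* On $\mathcal Y_{\rm nom}$, take $f_t^{a,z}$ to be the average over units of the relevant potential outcomes. The remainder again has second moment at most $C'/N$, because the units are assigned independently. For nonrandom $f$, the summand of (S2) is
$$\tfrac14\Big\{(1+\psi)(2^{J_{st}}-1)\sum_af_s^af_t^a+(1-\psi)(f_s^1f_t^2+f_s^2f_t^1)\Big\},$$
which is largest at $f\equiv1$. Thus (S3) and (S1) give $n^2\mathcal R_{\rm nom}\to8V_0$.

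*The realized class.* Continuous responses are dense in $L^2$ among all responses, so it suffices to reproduce the value of a continuous $f$. Let $\hat a_t$ index the member of $\{q_1,q_2\}$ nearest to $\bar Z_t$. With $q=q_{\hat a_{t_l}}$, put
$$\hat U_l=\Phi\big\{\sqrt N(\bar Z_{t_l}-q)/\sqrt{q(1-q)}\big\},\qquad Y_{i,t}=(2Z_{i,t}-1)\,f_t^{\hat a_t}\big((\hat U_l)_{l\in F_t}\big).$$
These outcomes lie in $\mathcal Y_{\rm real}$, because the window of $t$ meets every interval in $F_t$.

By the law of large numbers and the central limit theorem, the $G_t^{a,z}$ converge jointly in distribution to $(2z-1)W_t^af_t^a$. They are uniformly bounded, so their moments converge. Equality in (S3) gives $n^2\mathcal L\to8V(f)$. Since $\mathcal R_{\rm real}\le\mathcal R_{\rm arb}$, both remaining limits follow. ∎

## C Proof of Theorem 3

Put $c=b-p$. For pairs of random variables, define
$$\langle x,y\rangle=\frac12\sum_a\{(1+\psi)E(x^ay^a)-\psi Ex^a\,Ey^a\}-(1-\psi)v(x)v(y),$$
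and let $\|x\|^2=\langle x,x\rangle$. This form is positive semidefinite, since $\|x\|^2\ge\frac12\sum_a(Ex^a)^2-v(x)^2\ge0$.

Let $U,U'$ be independent uniform variables. Consider pairs $f(U,U')$, $g(U)$ and $h(U')$ whose components take values in $\{-1,1\}$. With $\alpha=E(f\mid U)$ and $\beta=E(f\mid U')$, define
$$\lambda(f,g,h)=p^2\big(1+\psi+\|f\|^2+\|\alpha\|^2+\|\beta\|^2\big)+2pc\langle f,g+h\rangle+\tfrac12c^2\big(\|g\|^2+\|h\|^2\big).$$
The first lemma reduces the experiment to two adjacent intervals. It uses a reflection argument of the kind familiar from statistical mechanics.

**Lemma S1.** *For spacing $b\ge p\ge1$, we have $V^*=\Lambda(b)T/b+O(1)$ with $\Lambda(b)=\sup\lambda$. Also, $V_0=\Lambda_0(b)T/b+O(1)$.*

*Proof.* Except for boundedly many $l$, exactly $p$ times have $F_t=\{l-1,l\}$ and exactly $c$ times have $F_t=\{l\}$. Averaging a response over times with the same $F_t$ leaves $S_1$ and $S_2$ unchanged. Call the two averages $f_l$ and $g_l$.

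The functional $V$ is convex, and $x=\frac12\int_{-1}^1\operatorname{sign}(x-u)\,du$ for $|x|\le1$. In taking the supremum, we may therefore assume that all components are sign-valued. Then (S2) becomes
$$V=\sum_l\big\{p^2(1+\psi+\|f_l\|^2)+c^2\|g_l\|^2+2pc\langle f_l,g_{l-1}+g_l\rangle+2p^2\langle f_l,f_{l+1}\rangle\big\}+O(1).$$
Put $\alpha_l=E(f_l\mid U_{l-1})$ and $\beta_l=E(f_l\mid U_l)$. By conditional independence given $U_l$,
$$2\langle f_l,f_{l+1}\rangle=2\langle\beta_l,\alpha_{l+1}\rangle\le\|\beta_l\|^2+\|\alpha_{l+1}\|^2.$$
Hence $V\le\sum_l\lambda(f_l,g_{l-1},g_l)+O(1)$.

Conversely, fix $(f,g,h)$. Let $g_l=g(U_l)$ for even $l$ and $g_l=h(U_l)$ for odd $l$. Let $f_l=f(U_j,U_k)$, where $j$ is the even and $k$ the odd member of $\{l-1,l\}$. Then $\beta_l=\alpha_{l+1}$, so $V=\lambda(f,g,h)T/b+O(1)$. Finally, $\lambda(1,1,1)=\Lambda_0(b)$. ∎

The next lemma concerns a single component, so we omit the superscript $a$. Let $m,\gamma,\delta$ be the means of $f,g,h$. Put $\omega=\gamma+\delta-m$, and let $\bar\omega$ be its truncation to $[-1,1]$. Define
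$$\iota=E(f-\alpha-\beta+m)^2,\qquad \eta=4\Pr(g=h\ne f),$$
$$\sigma=E\{(f-\beta)(f-g)+(f-\alpha)(f-h)\}.$$

**Lemma S2.** *The numbers $\iota,\eta,\sigma$ are nonnegative, and the following hold.*

*(1) We have*
$$E\alpha^2+E\beta^2=1+m^2-\iota,\qquad Ef(g+h)=1+m\omega+\iota-\sigma,$$
$$(\gamma-m)(\delta-m)=\iota+\eta-\sigma.$$

*(2) We have $|\omega-\bar\omega|\le\eta/2$ and $2m(\omega-\bar\omega)\le\sigma$.*

*(3) If $\alpha g\ge-5/6$ and $\beta h\ge-5/6$ almost surely, then $\eta\le6\sigma$.*

*Proof.* Each factor in the definition of $\sigma$ is zero or has the sign of $f$. Both products are therefore nonnegative.

(1) The first identity is the orthogonal decomposition of Hoeffding (1948). Since $\beta$ is independent of $g$ and $\alpha$ is independent of $h$,
$$\sigma=2-E\alpha^2-E\beta^2-\operatorname{cov}(f,g+h)=1-m^2+\iota-\operatorname{cov}(f,g+h).\tag{S4}$$
This is the second identity. The third follows from
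$$\eta=E(f-g)(f-h)=1+\gamma\delta-Ef(g+h),\qquad \gamma\delta-m\omega=(\gamma-m)(\delta-m).$$

(2) The variable $|g+h-f|$ equals $3$ when $g=h\ne f$, and equals $1$ otherwise. Hence $|\omega|\le1+\eta/2$.

Next, $\operatorname{cov}(f,g)=E(1+f)(g-\gamma)\le(1+m)(1-\gamma)$, and likewise for $h$. By (S4), $\sigma\ge(1+m)(\omega-1)$. If $\omega>1$, this is at least $2m(\omega-1)$. The case $\omega<-1$ follows by changing all signs.

(3) On $\{g=h\ne f\}$, the integrand of $\sigma$ equals $2(1+\beta h)+2(1+\alpha g)\ge2/3$. ∎

*Proof of Theorem 3.* The functional $\lambda$ is homogeneous of degree two in $(p,c)$, so we set $p=1$ and allow real $c$. Define
$$\Gamma(m,\gamma,\delta)=3m^2+2cm(\gamma+\delta)+\tfrac12c^2(\gamma^2+\delta^2),$$
$$H=(1+\psi)\{2+c^2+E\alpha^2+E\beta^2+2cEf(g+h)\}-\psi\Gamma(m,\gamma,\delta).$$
If $H_a$ is the value of $H$ for component $a$, then
$$\lambda=\tfrac12(H_1+H_2)-(1-\psi)\,\Gamma\{v(f),v(g),v(h)\}.\tag{S5}$$

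(1) Suppose first that $\psi>\psi_b$. Since $0\le c\le\sqrt6-2<0.45$, we have $\psi>0.48$. Put
$$A=\tfrac12\psi(2+c)^2-1,\qquad\text{so that}\qquad c<A\le2.$$

*Step 1: normalization.* Reverse the sign of $g^a$ on the event $\{\alpha^ag^a<-5/6\}$, and let $\epsilon$ be the probability of that event. The term $(1+\psi)cE(\alpha^ag^a)$ of (S5) increases by at least $\frac53(1+\psi)c\epsilon$.

The other terms depend on $g^a$ only through its mean, which moves by at most $2\epsilon$. Since $|\partial\Gamma/\partial\gamma|\le2c+c^2$ on $[-1,1]^3$, they decrease by at most $(2+c)c\epsilon$. As $\frac53(1.48)>2.45$, the value of $\lambda$ does not decrease.

The reversal leaves $\alpha$ and $\beta$ unchanged. Applying it in turn to $g^1,g^2,h^1,h^2$, we may assume by Lemma S2(3) that $\eta\le6\sigma$ in both components.

*Step 2: one component.* Define
$$P(m,\omega)=(1+\psi)(3+2c+c^2)-Am^2+2cm\omega-\tfrac12\psi c^2\omega^2.$$
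We have $\Gamma(m,\gamma,\delta)=\Gamma(m,m,\omega)-c^2(\gamma-m)(\delta-m)$. Substituting Lemma S2(1) into $H$ gives the identity
$$H=P(m,\omega)-\{(1+\psi)(1-2c)-\psi c^2\}\iota-\{2(1+\psi)c+\psi c^2\}\sigma+\psi c^2\eta.\tag{S6}$$
Because $\psi\le(1+\psi)/2$, the first expression in braces is at least $(1+\psi)\{6-(2+c)^2\}/2\ge0$. By Lemma S2(2), $P(m,\omega)\le P(m,\bar\omega)+c\sigma$. Therefore
$$H\le P(m,\bar\omega)-c(1+2\psi-5\psi c)\sigma\le P(m,\bar\omega)-\tfrac34c\sigma.$$
Moreover, $\sigma\ge\eta/6\ge|\omega-\bar\omega|/3$. Complete the square in $m$, and use $1/A\ge\psi/2$ and $\bar\omega^2\le1$. This yields
$$H\le P^*-A(m-c\bar\omega/A)^2-\tfrac14c|\omega-\bar\omega|,\tag{S7}$$
where
$$P^*=(1+\psi)(3+2c+c^2)+c^2\left(\frac1A-\frac\psi2\right)=\Lambda_0(b)+\frac{(A-c)^2}{A}.$$
This is the value asserted in the theorem.

*Step 3: two components.* The form $\Gamma$ can be negative, so we must control the last term of (S5). Put
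$$x=\frac{m_1-m_2}2,\qquad y=\frac{\omega_1-\omega_2}2,\qquad \bar y=\frac{\bar\omega_1-\bar\omega_2}2.$$
Then $v(f)=x$ and $v(g)+v(h)=x+y$. By the inequality of arithmetic and geometric means,
$$\begin{aligned}\Gamma\{v(f),v(g),v(h)\}&\ge3x^2+2cx(x+y)+\tfrac14c^2(x+y)^2\\&\ge\sqrt3\,c\,|x(x+y)|+2cx(x+y)\\&\ge-(2-\sqrt3)\,c\,(-xy)^+.\end{aligned}$$
We have $(1-\psi)(2-\sqrt3)<1/4$ and $|x|\le1$. The last term of (S5), with its sign, is thus at most
$$\tfrac14c(-x\bar y)^++\tfrac14c|y-\bar y|.$$
On the other hand, averaging (S7) over the two components gives
$$\begin{aligned}\tfrac12(H_1+H_2)&\le P^*-A(x-c\bar y/A)^2-\tfrac14c|y-\bar y|\\&\le P^*-4c(-x\bar y)^+-\tfrac14c|y-\bar y|.\end{aligned}$$
Adding the two bounds shows that $\lambda\le P^*$.

*Step 4: attainment.* In both components, let $f=g$ be a sign-valued function of $U$ with mean $c/A$, and let $h=1$. Then $\iota=\eta=\sigma=0$ and $\omega=1$. Equations (S5) and (S6) give $\lambda=P^*$.

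*Step 5: weights up to the threshold.* As a function of $\psi$, $\Lambda(b)$ is a supremum of affine functions with bounded slopes. Hence $\Lambda(b)-\Lambda_0(b)$ is convex, continuous and nonnegative. It vanishes at $\psi=0$ by Theorems 1 and 2. It vanishes at $\psi_b$ because $(A-c)^2/A\le A-c\to0$ as $\psi\downarrow\psi_b$. It therefore vanishes on $[0,\psi_b]$.

(2) By the same convexity and the equality at $\psi=0$, it suffices to treat $\psi=1$. In that case $\lambda=(H_1+H_2)/2$. Put $u=\gamma+\delta\in[-2,2]$. Lemma S2(1) and $c\le1/2$ give
$$\begin{aligned}H&\le2\{3+2c+c^2+m^2+2cm(u-m)\}-3m^2-2cmu-\tfrac14c^2u^2\\&=6+4c+2c^2-(1+4c)m^2+2cmu-\tfrac14c^2u^2\\&\le6+4c+c^2+\frac{4c^2}{1+4c}.\end{aligned}$$
The last step maximizes over $m$ and then over $u$. Here $\Lambda_0(b)=5+4c+c^2$. The final bound is at most $\frac65\Lambda_0(b)$ because
$$(4+c)(1+4c)-20c=4c^2-3c+4>0.\qquad∎$$

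## D Proof of Theorem 4

The difference $\Lambda_0(b+1)/(b+1)-\Lambda_0(b)/b$ equals $1-(1+\psi)p^2/\{b(b+1)\}$. Hence $\kappa=\Lambda_0(b^*)/b^*$ is the minimum of $\Lambda_0(b)/b$ over the positive integers. There is also an $\epsilon>0$ such that $\Lambda_0(b)/b\ge\kappa+\epsilon$ for $b\notin\{b^*,b^*+1\}$.

Let $C_l=\{t\in[p+1,T]:l\in F_t\}$. Call interval $l$ *inner* if $t_l\ge p+1$ and $t_{l+1}\le T-p+1$. An inner interval satisfies
$$|C_l|=b_l+p,\qquad |C_{l-1}\cap C_l|=|C_l\cap C_{l+1}|=p.$$
At most $2p$ intervals are not inner, and they satisfy $|C_l|\ge b_l-p$.

Call an interval *good* if it is inner and has length $b^*$ or $b^*+1$. Let $T'$ be the total length of the other intervals. All $O(1)$ terms below are uniform over designs.

**Lemma S3.** *Every design satisfies $V_0\ge\kappa T+\epsilon T'-O(1)$.*

*Proof.* Each $F_s\cap F_t$ consists of consecutive integers, and $2^{J-1}\ge J$. Hence
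$$V_0\ge\sum_{s\sim t}\{J_{st}+\psi(J_{st}-1)\}=\sum_l|C_l|^2+\psi\sum_{l\ge1}|C_{l-1}\cap C_l|^2.$$
An inner interval contributes $\Lambda_0(b_l)$. Each of the remaining intervals contributes at least $\{(b_l-p)^+\}^2\ge(\kappa+\epsilon)b_l-O(1)$. ∎

**Lemma S4.** *If $\psi>\psi_{b^*}$, there is an $\epsilon'>0$ such that every design satisfies $V^*\ge(\kappa+\epsilon')T-O(1)$.*

*Proof.* Note that $b^*\ge p$. There are at least $(T-T')/(b^*+1)$ good intervals, and they form at most $T'+1$ runs. We can therefore find $R$ disjoint groups of five consecutive good intervals, where
$$5R\ge\frac{T-T'}{b^*+1}-4(T'+1).$$
In each group, select one of the middle three intervals of length $b^*+1$ if there is one. Otherwise select the central interval. A selected interval $l$ satisfies $b_l\ge b_{l\pm1}$.

Put $w=b_l+p$ and $d=p(b_{l-1}+b_{l+1})$. Since $\psi_b$ decreases for $b\ge p$, we have $\psi w^2>2pb_l\ge d$.

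Start from $f\equiv1$. For $t\in C_l$, replace both components of $f_t$ by a common sign-valued function of $U_l$ with mean $\mu=d/(\psi w^2)$. A window that meets interval $l$ meets at most one other interval, because $b_{l-1},b_l,b_{l+1}\ge p$. Consequently, exactly $2d$ ordered pairs $s\sim t$ have just one member in $C_l$, and each has $J_{st}=1$. By (S2), the value increases by
$$\psi w^2(1-\mu^2)-2d(1-\mu)=\frac{(\psi w^2-d)^2}{\psi w^2}.$$
This is at least some $\epsilon_1>0$, since only finitely many pairs $(w,d)$ occur.

Selected indices differ by at least three, so no pair $s\sim t$ meets two selected sets $C_l$. The gains therefore add, and Lemma S3 gives
$$V^*\ge\kappa T+\epsilon T'+\epsilon_1R-O(1).$$
The bound on $R$ implies $T'+R\ge T/\{5(b^*+1)\}-1$, which proves the lemma. ∎

*Proof of Theorem 4.* Lemmas S1 and S3 give $\min_{\mathbb T}V_0=\kappa T+O(1)$.

(1) The hypothesis implies $\psi\le1/2$. The integer $b=\lfloor4p/3\rfloor$ satisfies $b(b+1)\ge3p^2/2$. This is immediate for $p=1$, and for $p\ge2$ it follows from $b(b+1)\ge(4p-2)(4p+1)/9$.

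Hence $\psi\le1/2$ implies $b^*\le4p/3<(\sqrt6-1)p$, and so $\psi_{b^*}\ge24/49$. When $\psi\le\psi_{b^*}$, Theorem 3(1) shows that spacing $b^*$ has $V^*=\kappa T+O(1)$. Every design has $V^*\ge V_0\ge\kappa T-O(1)$, which proves (1).

(2) The lower bound is Lemma S4. The integer $b=\lfloor3p/2\rfloor$ satisfies $b(b+1)\ge(9p^2-1)/4\ge2p^2$. Thus $b^*\le3p/2$, and Theorem 3(2) gives the upper bound. The last assertion holds because $\psi_b\le1/2$.

(3) For $p=1$, each $F_t$ has one or two elements. Fix a parity. Assign $t$ to the only element of $F_t$ or, if there are two, to the element of that parity. Let $f_t^1=f_t^2=\operatorname{sign}(U_l-1/2)$, where $l$ is the index assigned to $t$.

In (S2), only pairs of times assigned to the same index contribute. An inner interval of the chosen parity contributes $(1+\psi)\{(b_l+1)^2+2\}$. Every other interval contributes at least $(1+\psi)(b_l-1)^2$.

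Averaged over the two parities, an inner interval contributes at least
$$(1+\psi)(b_l^2+2)\ge3(1+\psi)b_l.$$
Each of the at most two remaining intervals contributes at least $3(1+\psi)b_l-O(1)$. With Lemma S3, every design therefore satisfies
$$V^*\ge\max\{4+\psi,\,3+3\psi\}\,T-O(1).$$
Theorem 3(1) with $b=p=1$ shows that spacing $1$ attains this bound. ∎

## E Proofs of Theorems 5 and 6

*Proof of Theorem 6.* Each $D_l$ depends only on the draws in intervals $l-1$ and $l$, and is bounded uniformly in $N$ and $T$. The row sums of a uniformly bounded, 1-dependent triangular array are asymptotically normal if their variance divided by the row length has a positive limit (Berk, 1973). Applying this along subsequences proves normality.

Put $\Sigma_0=\sum_l\operatorname{var}(D_l)$ and $\Sigma_1=\sum_l\operatorname{cov}(D_l,D_{l+1})$. Then
$$n^2\operatorname{var}(\hat\tau)=\Sigma_0+2\Sigma_1,\qquad \Sigma_0-2\Sigma_1=\operatorname{var}\Big\{\sum_l(-1)^lD_l\Big\}\ge0.$$
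Since $\bar D-E\bar D=O_P(T^{-1/2})$, replacing $\bar D$ by $E\bar D$ changes the sum in $\widehat{\operatorname{var}}_k$ by $o_P(T)$. The new sum has bounded, $k$-dependent terms, so it differs from its expectation by $o_P(T)$. That expectation is at least
$$k\Sigma_0+2(k-1)\Sigma_1-O(1)=(k-\tfrac12)(\Sigma_0+2\Sigma_1)+\tfrac12(\Sigma_0-2\Sigma_1)-O(1).$$
Dividing by $(k-\frac12)n^2\operatorname{var}(\hat\tau)$, which is of order $T$, completes the proof. ∎

*Proof of Theorem 5.* Let $s(t)$ be a time in $[t-p,t]$ that lies in an even-numbered interval, and let $s(t)=t$ if there is none. Define
$$Y_{i,t}=(2Z_{i,t}-1)\operatorname{sign}\{(\bar Z_{s(t)}-q_1)(\bar Z_{s(t)}-q_2)\}.$$
Given the treated probabilities, the signs from different intervals are independent, and each is asymptotically fair as $N\to\infty$.

Take $\hat\tau=\hat\tau^d(q_a)$. Away from the boundary, $D_l$ is $p(M_{t_l}^{a,1}+M_{t_l}^{a,0})$ times the sign from the even member of $\{l-1,l\}$. Since $M_t^{a,z}-W_t^a\to0$ in $L^2$, we have, uniformly over these $l$,
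$$ED_l\to0,\qquad ED_l^2\to16p^2,\qquad ED_lD_{l+1}\to8p^2\,\mathbf 1\{l\text{ even}\}.$$
Consequently, $n^2\operatorname{var}(\hat\tau)/L\to24p^2$.

In Theorem S2 of Yu et al. (2025), products of Horvitz–Thompson terms for distinct units at times $s\sim t$ have weight $1-2^{-J_{st}}$ away from the boundary. The terms involving a single unit contribute $O(T/N)$ to $n^2\widehat{\operatorname{var}}^U$. For the present design, this gives
$$n^2\widehat{\operatorname{var}}^U=\tfrac34\sum_lD_l^2+\sum_lD_lD_{l+1}+O(1+T/N).$$
The summands are bounded and 2-dependent. Hence $n^2\widehat{\operatorname{var}}^U/L\to12p^2+4p^2=16p^2$ in probability, and the ratio to the true variance tends to $2/3$. The coverage statement follows from the normal limit in Theorem 6. ∎
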